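\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Computational cost of hidden states]{The computational cost of hidden states in polynomial systems of ordinary differential equations linear in the parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Systems of ordinary differential equations that are linear in their parameters describe many processes in the life sciences and in engineering. If all states are measured, the parameters can be estimated in closed form. If some states are hidden, the direct integral estimator is known to be consistent, but it calls for a nonconvex search over the hidden trajectories. We study the worst-case cost of estimation for polynomial systems of fixed degree, with uniformly bounded coefficient sums and trajectories, observed with Gaussian errors on a fixed interval. Let $k$ be the number of hidden states, $s$ the size of the system and $\kappa$ a condition number that quantifies identifiability. Once the sample size $n$ exceeds a fixed power of $s\kappa$, a refined direct integral estimator is statistically efficient and can be computed, without an initial guess, in time $n^{O(1)}\min(s,\kappa)^{O(k\log\kappa)}$. Under the randomized exponential time hypothesis, and provided that $\min(s,\kappa)\geq(k\log\kappa)^{20}$, no method improves the order of this exponent for quadratic systems, even with one hidden state, global identifiability and noise-free data. For systems that are also linear in the states, both bounds hold with exponent $k\log\kappa/\log\log\kappa$.
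\end{abstract}

\maketitle

\section{Introduction}

A dynamic process is often described by a system of ordinary differential equations (ODEs) in which the unknown rate constants appear linearly. We write such a system as
\begin{equation}\label{eq:model}
\left\{
\begin{array}{l}
x'(t)=F(x(t);\theta)=g_0(x(t))+g(x(t))\theta,\quad t\in[0,1],\\
x(0)=\xi(\theta)=\xi_0+E\theta,
\end{array}\right.
\end{equation}
where $x(t)\in\R^d$, $\theta\in\Theta=[-1,1]^p$, and $g_0,g,\xi_0,E$ are known. Unknown initial values are thus included in $\theta$. The solution $x(\cdot;\theta)=(m(\cdot;\theta),u(\cdot;\theta))$ consists of $r$ measured states $m$ and $k=d-r$ hidden states $u$. The true parameter $\theta^*$ is to be estimated from
\begin{equation}\label{eq:data}
Y_i=m(t_i;\theta^*)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,
\end{equation}
where all coordinates of the errors are independent $N(0,\sigma^2)$ variables.

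The direct integral method starts from a smoother $\hat m_n$ of the data. For a candidate hidden trajectory $u$, put $\hat x_u=(\hat m_n,u)$ and
\begin{equation}\label{eq:residual}
e_{u,\theta}(t)=\hat x_u(t)-\xi(\theta)-\int_0^tF(\hat x_u(t');\theta)\,dt'.
\end{equation}
This residual is affine in $\theta$. With $\|\cdot\|$ the Euclidean norm, the criterion
\begin{equation}\label{eq:criterion}
M_n(u,\theta)=\int_0^1\|e_{u,\theta}(t)\|^2\,dt=c_u-2b_u^\top\theta+\theta^\top B_u\theta
\end{equation}
is therefore minimized by $\hat\theta_u=B_u^{-1}b_u$ whenever $B_u$ is invertible. For $k=0$ this is the closed-form, $\sqrt n$-consistent estimator of Dattner and Klaassen \cite{DK}. For $k\geq1$, Dattner \cite{D} proposed to minimize $M_n(u,\hat\theta_u)$ over a sieve of hidden trajectories, and Vuja\v{c}i\'c and Dattner \cite{VD} proved that the resulting estimator is consistent.

The attraction of direct methods is computational. Nonlinear least squares \cite{XMW} and generalized profiling \cite{RHCC,QZ} are already statistically efficient, provided that one can find the global minimum of a nonconvex criterion. With hidden states, however, the direct integral criterion is nonconvex as well. This raises two questions. Is it cheaper to search over hidden trajectories than over parameters? And could some other method avoid the search, as the closed form does when $k=0$?

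The purpose of this paper is to answer both questions for polynomial systems with bounded coefficient sums and trajectories. Let $s$ be the size of the system and $\kappa$ the condition number defined in Section~\ref{sec:results}, and suppose for the moment that $s\leq\kappa$. A grid search over $\Theta$ at resolution $1/\kappa$ visits at least $\kappa^p$ points. We show that the search over hidden trajectories can be completed in time $n^{O(1)}\kappa^{O(k\log s)}$, and that it leads to an efficient estimator. The exponent $p$ is thus replaced by $k\log s$. We then show that, under the randomized exponential time hypothesis and for $s\geq(k\log\kappa)^{20}$, every method needs time $\kappa^{\Omega(k\log s)}$ on some quadratic systems. The reason for both bounds is that a hidden trajectory has about $\log\kappa$ degrees of freedom that matter. It is enough to search over these, and a suitable system can force a search over a power of $s$ values for each of them.

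Several earlier methods address the global search. Branch and bound \cite{SB} certifies a global optimum by subdividing the parameter space. Differential-algebraic methods \cite{BDO} need no initial guess and solve a polynomial system in the parameters and states. Variable projection \cite{GP} eliminates the parameters on which the fitted values depend linearly, and Tyukin and Gorban \cite{TG} obtain a reduction of this kind for a class of observable systems with periodic data. Unstructured linear systems driven by random inputs can be learned, up to a change of basis, in polynomial time \cite{BLMY}. In the other direction, Cubitt, Eisert and Wolf \cite{CEW} proved that recovering a master equation from snapshots is NP-hard; there the difficulty comes from sparse sampling in time. We know of no earlier bounds, upper or lower, that determine the cost of estimation in \eqref{eq:model} in terms of the number of hidden states and the conditioning.

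Our proofs borrow three general devices. Eliminating linear unknowns by Cramer's rule before calling a decision procedure for real polynomial inequalities is known from matrix factorization \cite{AGKM,RSW}. Improving a direct estimator by Newton-type steps is the one-step method, studied for ODEs in \cite{DG}. Compressing a Boolean formula into a few variables over a large alphabet is standard in parameterized complexity \cite{CHKX}.

We use the following notation. For a vector, $|\cdot|$ is the maximum norm, and for a matrix it is the induced operator norm. For functions on $[0,1]$ we put $\|f\|_\infty=\sup_t|f(t)|$ and $\|f\|_2^2=\int_0^1|f(t)|^2dt$. Logarithms are to base $2$, and running time is counted in bit operations. Finally,
\[
J(t;\theta)=\frac{\partial m(t;\theta)}{\partial\theta},\qquad
I_n(\theta)=\frac1n\sum_{i=1}^nJ(t_i;\theta)^\top J(t_i;\theta).
\]

Section~\ref{sec:results} states the assumptions and the two theorems, and Section~\ref{sec:proofs} proves them. Auxiliary lemmas and the cited results on which we rely are collected in the Appendix.

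\section{Results}\label{sec:results}

Fix integers $\ell\geq1$ and $L\geq2$ and a rational $\sigma>0$. The letter $C$ denotes constants that depend only on these three numbers and may change from line to line. All systems are subject to the following conditions.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[a)] (Polynomial system) The entries of $g_0$ and $g$ are polynomials of degree at most $\ell$. Their coefficients and the entries of $\xi_0$ and $E$ are rational.
\item[b)] (Bounded rates) In each row of $(g_0,g)$, the absolute values of all coefficients add up to at most $L$. The same holds for each row of $(\xi_0,E)$.
\item[c)] (Bounded trajectories) For every $\theta\in\Theta$, the solution exists on $[0,1]$ and $\|x(\cdot;\theta)\|_\infty\leq L$.
\end{itemize}
\end{assumption}

Part a) covers mass-action kinetics, Lotka--Volterra systems and the usual compartmental models. A parameter that enters polynomially but not linearly can be treated as one more hidden state, with derivative zero. Parts b) and c) fix the scales of time and state, and they put no limit on $d$ or $p$. We say that the system has \emph{size at most $s$} if $d+p\leq s$ and its nonzero terms can be listed in $s$ bits.

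\begin{definition}
A parameter $\theta^*$ is \emph{$\kappa$-regular} if $|\theta^*|\leq1-1/\kappa$ and
\begin{equation}\label{eq:regular}
|\theta-\theta^*|\leq\kappa\,\|m(\cdot;\theta)-m(\cdot;\theta^*)\|_2\qquad\text{for all }\theta\in\Theta.
\end{equation}
The system is \emph{globally $\kappa$-identifiable} if \eqref{eq:regular} holds for every $\theta^*\in\Theta$.
\end{definition}

By compactness, an identifiable interior parameter at which $\int_0^1J^\top J\,dt$ is nonsingular is $\kappa$-regular for some $\kappa$. Global $\kappa$-identifiability is a quantitative form of the identifiability assumption in \cite{VD}. For integers $s,\kappa\geq16$ define
\[
\Gamma(k,s,\kappa)=k\,H(\kappa)\log\min(s,\kappa),\qquad
H(\kappa)=\begin{cases}\log\kappa,&\ell\geq2,\\ \log\kappa/\log\log\kappa,&\ell=1.\end{cases}
\]
An estimator receives the system, the bounds $s$ and $\kappa$, and the observations rounded to multiples of $n^{-4}$. Our first result is the upper bound.

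\begin{theorem}\label{th:upper}
There are a constant $C$ and an estimator $\hat\theta_n$ with the following property. Let the system satisfy Assumption~\ref{ass} and have $k$ hidden states and size at most $s$. Let $\theta^*$ be $\kappa$-regular and let $n\geq(s\kappa)^C$. Then $\hat\theta_n$ is computed in time at most
\[
n^C\,2^{C\,\Gamma(k,s,\kappa)},
\]
and with probability at least $1-1/n$,
\begin{equation}\label{eq:expansion}
|\hat\theta_n-\theta^*-V_n|\leq n^{-3/4},\qquad
V_n=I_n(\theta^*)^{-1}\frac1n\sum_{i=1}^nJ(t_i;\theta^*)^\top\varepsilon_i.
\end{equation}
\end{theorem}

The vector $V_n$ is centred normal, and its covariance $\sigma^2(nI_n(\theta^*))^{-1}$ is the inverse Fisher information. Lemma~\ref{lem:smooth} gives $\|(nI_n(\theta^*))^{1/2}v\|\leq C\sqrt{ns}\,|v|$, and we may assume $n\geq s^4$. So on the event in \eqref{eq:expansion}, the standardized estimator is within Euclidean distance $O(n^{-1/8})$ of a standard normal vector. In this sense $\hat\theta_n$ is efficient, also when the dimension grows. Its running time is polynomial in $n$ if $k\log^2\kappa=O(\log n)$, and it is never more than $n^{O(1+k\log n)}$.

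The lower bound rests on the \emph{randomized exponential time hypothesis} (rETH). This states that, for some $\epsilon>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n_v$ variables in time $O(2^{\epsilon n_v})$; see \cite{IPZ,CIKP}.

We grant the algorithm more than the data \eqref{eq:data}. An \emph{algorithm with exact data} is a randomized algorithm that receives the system and the bounds $s,\kappa$. It may ask for $m(t;\theta^*)$ at any rational $t$ to within $2^{-i}$, at a cost of at least $i$ steps. It \emph{succeeds at $\theta^*$} if, whichever valid answers it gets, it returns $\hat\theta$ with $|\hat\theta-\theta^*|\leq1/8$ with probability at least $1/2$.

Call a sequence of triples $(k_N,s_N,\kappa_N)$ \emph{admissible} if it is computable in time polynomial in $N$ and, for all large $N$,
\[
k_N\geq1,\qquad \min(s_N,\kappa_N)\geq(k_N\log\kappa_N)^{20},\qquad N\leq\Gamma_N\leq2N,
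\]
where $\Gamma_N=\Gamma(k_N,s_N,\kappa_N)$. The last condition fixes the indexing and rules out large gaps.

\begin{theorem}\label{th:lower}
Assume rETH. There is $c>0$ such that the following holds for every admissible sequence. Consider systems that satisfy Assumption~\ref{ass} and have $k_N$ hidden states and size at most $s_N$, and algorithms with exact data that run in time $2^{c\Gamma_N}$.
\begin{itemize}
\item[(a)] No such algorithm succeeds, for all large $N$, at every $\kappa_N$-regular parameter of every globally $\kappa_N$-identifiable system.
\item[(b)] There is one explicit system for each large $N$ such that no such algorithm succeeds, for all large $N$, at Lebesgue almost every $\kappa_N$-regular parameter of that system.
\end{itemize}
\end{theorem}

The two theorems match up to the constant in the exponent and the factor $n^C$. If $s_N\leq\kappa_N$, then $\Gamma_N\geq\log\kappa_N$, so this factor is also $2^{O(\Gamma_N)}$ at the sample size that Theorem~\ref{th:upper} requires. Part (a) shows that global identifiability does not remove the difficulty. Part (b) shows that it also remains for a method that is designed for one family of models and need only work for generic parameters. A single hidden state already separates what is statistically possible from what can be done in polynomial time.

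\begin{corollary}\label{cor:gap}
Assume rETH, and let $\ell=2$ and $k=1$. There is a sequence of sample sizes $n\to\infty$, with bounds $s\leq(\log n)^{20}$ and $\kappa=n^{o(1)}$, for which the following holds over all $\kappa$-regular parameters of globally $\kappa$-identifiable systems of size at most $s$ that satisfy Assumption~\ref{ass}. The estimator $\hat\theta_n$ has error at most $n^{-1/2+o(1)}$ with probability tending to one, uniformly. For every estimator that runs in time polynomial in $n$, the worst-case probability of an error larger than $1/8$ exceeds $1/3$ for infinitely many $n$.
\end{corollary}

\begin{remark}
These are worst-case statements. The hard systems have many measured states, and Theorem~\ref{th:lower} does not say that any particular model from applications is hard. We have not optimized the constants in Theorem~\ref{th:upper} and make no claim about the practical speed of the algorithm.
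\end{remark}

\section{Proofs}\label{sec:proofs}

We first set up the estimator and prove a lemma that links the residual \eqref{eq:residual} to the estimation error. The exponent in the condition $n\geq(s\kappa)^C$ is chosen last. Hence any constant, and any fixed power of $s\kappa$, may be assumed smaller than any fixed positive power of $n$. Write $(m^*,u^*)=x(\cdot;\theta^*)$ and put
\[
w_n=3\sigma\sqrt{\frac{\log n}{n}},\qquad\delta_n=n^{-1/5},\qquad
\Ecal=\Big\{\max_{i\leq n}\Big|\frac1n\sum_{i'\leq i}\varepsilon_{i'}\Big|\leq w_n\Big\}.
\]
The Gaussian tail bound gives $P(\Ecal^c)\leq2rn\exp(-nw_n^2/(2\sigma^2))\leq1/n$.

Divide $[0,1]$ into $\lfloor n^{1/4}\rfloor$ equal intervals, and let $\hat m_n$ equal the average of the recorded observations on each of them. By Lemma~\ref{lem:smooth}, $m^*$ is $C$-Lipschitz. So on $\Ecal$,
\begin{equation}\label{eq:smoother}
\|\hat m_n-m^*\|_\infty\leq C(n^{-1/4}+n^{1/4}w_n)\leq\delta_n.
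\end{equation}
Let $T_l$ be the Chebyshev polynomials. Our sieve consists of the functions $u_z$, $z\in\Zcal_K$, where
\begin{equation}\label{eq:sieve}
\begin{split}
&(u_z)_h(t)=\sum_{l=0}^{K-1}z_{hl}T_l(2t-1),\qquad h=1,\dots,k,\\
&\Zcal_K=\Big\{z\in\R^{kK}:\ \sum_{l=0}^{K-1}\rho^lz_{hl}^2\leq R_0\ \text{ for all }h\Big\},
\end{split}
\end{equation}
and the constants $\rho>1$ and $R_0$ come from Lemma~\ref{lem:sieve}. In \eqref{eq:residual} and \eqref{eq:criterion} we write $z$ in place of $u_z$.

\begin{lemma}\label{lem:main}
On $\Ecal$, the following hold for all $z\in\Zcal_K$ and $\theta\in\Theta$, with $C$ independent of $K$:
\begin{itemize}
\item[(i)] $|\theta-\theta^*|\leq C\kappa(\|e_{z,\theta}\|_2+\delta_n)$;
\item[(ii)] $\|e_{z,\theta^*}\|_\infty\leq C(\|u_z-u^*\|_\infty+\delta_n)$;
\item[(iii)] $\|e_{z,\theta}\|_\infty\leq\max_i|e_{z,\theta}(t_i)|+C\delta_n$.
\end{itemize}
\end{lemma}

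\begin{proof}
The difference $y=\hat x_z-x(\cdot;\theta)$ satisfies
\begin{equation}\label{eq:difference}
y(t)=e_{z,\theta}(t)+\int_0^t\{F(\hat x_z(t');\theta)-F(x(t';\theta);\theta)\}\,dt'.
\end{equation}
Both trajectories are bounded by a constant, by \eqref{eq:smoother}, Lemma~\ref{lem:sieve} and Assumption~\ref{ass}~c). By Lemma~\ref{lem:smooth}, the integrand thus has norm at most $C|y(t')|$.

(i) Gronwall's inequality gives $|y(t)|\leq|e_{z,\theta}(t)|+C\|e_{z,\theta}\|_2$. Together with \eqref{eq:smoother}, this yields $\|m(\cdot;\theta)-m^*\|_2\leq C\|e_{z,\theta}\|_2+\delta_n$. Now apply \eqref{eq:regular}.

(ii) Take $\theta=\theta^*$ in \eqref{eq:difference} to get $\|e_{z,\theta^*}\|_\infty\leq C\|y\|_\infty$, and use \eqref{eq:smoother}.

(iii) The function $e_{z,\theta}-(\hat m_n-m^*,0)$ is $C$-Lipschitz by Lemmas~\ref{lem:smooth} and~\ref{lem:sieve}. Every $t$ lies within $1/n$ of some $t_i$, so the claim follows from \eqref{eq:smoother}.
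\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
After computing $\hat m_n$, the estimator proceeds in two stages. The first is a global search over the sieve, and Lemma~\ref{lem:search} shows that on $\Ecal$ it comes within any prescribed power of $1/\kappa$ of $\theta^*$. The second is a local refinement, and Lemma~\ref{lem:refine} shows that on $\Ecal$ it turns such a point into one that satisfies \eqref{eq:expansion}. If a step cannot be carried out or the time bound is reached, the estimator stops and returns $0$. This does not happen on $\Ecal$.
\end{proof}

\begin{lemma}\label{lem:search}
Fix an integer $C_1\geq2$. On $\Ecal$, a point $\tilde\theta\in\Theta$ with $|\tilde\theta-\theta^*|\leq\kappa^{-C_1}$ can be computed in time $n^C\min(s,\kappa)^{CkH(\kappa)}$, where $C$ may depend on $C_1$.
\end{lemma}

\begin{proof}
Let $\eta=\kappa^{-C_2}$, where $C_2$ is a large integer constant. We may assume $\delta_n\leq\eta^2$. By Lemma~\ref{lem:sieve} we can choose $K\leq CH(\kappa)$ so that some $z^*\in\Zcal_K$ satisfies $\|u_{z^*}-u^*\|_\infty\leq\eta^2$. If $C_2$ is large enough, Lemma~\ref{lem:main}(i) gives
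\begin{equation}\label{eq:accept}
z\in\Zcal_K,\quad\theta\in\Theta,\quad\|e_{z,\theta}\|_2\leq2\eta
\quad\Longrightarrow\quad|\theta-\theta^*|\leq\tfrac12\kappa^{-C_1}.
\end{equation}

\emph{The case $\kappa\leq s$.} List all $z\in\Zcal_K$ whose coordinates are multiples of $\eta^2/K$. This requires looking at no more than $(CK/\eta^2)^{kK}\leq\kappa^{CkK}$ points. For each of them, look for $\theta\in\Theta$ with $\max_i|e_{z,\theta}(t_i)|\leq\eta$. This is a linear program with rational data, and it is solved in time $n^C$. Rounding the coordinates of $z^*$ towards zero gives a listed point with $\|u_z-u^*\|_\infty\leq2\eta^2$, and for this point $\theta^*$ is feasible by Lemma~\ref{lem:main}(ii). By Lemma~\ref{lem:main}(iii) and \eqref{eq:accept}, a feasible point of any of the programs can serve as $\tilde\theta$.

\emph{The case $s<\kappa$.} Now $d\leq\kappa$, so Lemma~\ref{lem:main}(ii) gives $M_n(z^*,\theta^*)\leq Cd\eta^4\leq\eta^2$. The convex set
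\[
\{\theta\in\R^p:M_n(z^*,\theta)\leq\eta^2\}
\]
therefore contains $\theta^*$. It contains no point with $|\theta-\theta^*|=1/\kappa$. Indeed, such points lie in $\Theta$, and $\|e_{z,\theta}\|_2^2\leq M_n(z,\theta)$, so \eqref{eq:accept} excludes them. Hence the set lies inside $\Theta$. Since it is bounded, $B_{z^*}$ is positive definite. It follows that $\hat\theta_{z^*}\in\Theta$ and $M_n(z^*,\hat\theta_{z^*})\leq\eta^2$.

The entries of $c_z$, $b_z$ and $B_z$ are polynomials in $z$ of degree at most $2\ell$. Their coefficients are integrals of piecewise polynomials with rational coefficients and breakpoints, so they can be computed exactly in time $n^C$. Put $D_z=\det B_z$ and $f_z=\operatorname{adj}(B_z)b_z$. For a box $\Pi=\prod_j[\pi_j^-,\pi_j^+]\subset\Theta$, consider the inequalities
\begin{equation}\label{eq:semialgebraic}
\begin{gathered}
z\in\Zcal_K,\qquad D_z>0,\qquad c_zD_z-b_z^\top f_z\leq\eta^2D_z,\\
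\pi_j^-D_z\leq(f_z)_j\leq\pi_j^+D_z,\qquad j=1,\dots,p.
\end{gathered}
\end{equation}
They state that $\hat\theta_z=f_z/D_z$ exists, lies in $\Pi$, and has $M_n(z,\hat\theta_z)\leq\eta^2$. There are $k+2p+2\leq Cs$ inequalities, of degree at most $2\ell(p+1)\leq Cs$, in only $kK$ unknowns. Their coefficients have at most $n^C$ bits. They can be found in time $n^Cs^{CkK}$ by evaluating the determinants on the grid $\{0,\dots,2\ell(p+1)\}^{kK}$ and interpolating. By Lemma~\ref{lem:cited}(i), solvability of \eqref{eq:semialgebraic} is decided within a time bound of the same form.

For $\Pi=\Theta$, the point $z^*$ is a solution. Halve the longest side of $\Pi$, keep a half for which \eqref{eq:semialgebraic} is solvable, and repeat. After $Cp\log\kappa$ rounds all sides are at most $\kappa^{-C_1}$. By \eqref{eq:accept}, the final box contains a point within $\frac12\kappa^{-C_1}$ of $\theta^*$. Its centre can therefore serve as $\tilde\theta$.
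\end{proof}

\begin{lemma}\label{lem:refine}
There is a constant $C_1$ such that, on $\Ecal$, a point satisfying \eqref{eq:expansion} can be computed in time $n^C$ from any $\tilde\theta\in\Theta$ with $|\tilde\theta-\theta^*|\leq\kappa^{-C_1}$.
\end{lemma}

\begin{proof}
We describe steps $\theta\mapsto\theta^+$ and write $\Delta=\theta-\theta^*$ and $\Delta^+=\theta^+-\theta^*$. Iterates are rounded to multiples of $n^{-4}$, and $m$ and $J$ are evaluated to within $n^{-4}$ by Lemma~\ref{lem:smooth}(iii). Letting $\theta\to\theta^*$ in \eqref{eq:regular} gives
\begin{equation}\label{eq:rank}
|v|\leq\kappa\|J(\cdot;\theta^*)v\|_2,\qquad v\in\R^p.
\end{equation}

First let $\theta^+$ minimize
\[
\max_i|\hat m_n(t_i)-m(t_i;\theta)-J(t_i;\theta)(\theta^+-\theta)|
\]
over $\Theta$, which is a linear program. By Lemma~\ref{lem:smooth}(ii) and \eqref{eq:smoother}, the objective at $\theta^*$ is at most $\delta_n+C|\Delta|^2$. Comparing the two points gives $\max_i|J(t_i;\theta)\Delta^+|\leq C(\delta_n+|\Delta|^2)$, numerical errors included. By \eqref{eq:rank} and the Lipschitz continuity of $J$,
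\[
|\Delta^+|\leq C\kappa(\delta_n+|\Delta|^2)+C\kappa(|\Delta|+1/n)|\Delta^+|.
\]
If $C_1$ is large and $|\Delta|\leq2\kappa^{-C_1}$, this implies $|\Delta^+|\leq C\kappa\delta_n+|\Delta|/2\leq2\kappa^{-C_1}$. After $\lceil\log n\rceil$ such steps we have $|\Delta|\leq C\kappa\delta_n$.

Next we make three Gauss--Newton steps
\[
\theta^+=\theta+I_n(\theta)^{-1}\frac1n\sum_{i=1}^nJ(t_i;\theta)^\top\{Y_i-m(t_i;\theta)\}.
\]
Suppose that $|\Delta|\leq n^{-1/6}$, so that in particular $\theta\in\Theta$. By \eqref{eq:rank}, the eigenvalues of $\int_0^1J^\top J\,dt$ at $\theta^*$ are at least $1/(p\kappa^2)$. The matrix $I_n(\theta)$ differs from this one by at most $Cs^2(|\Delta|+1/n)$ in spectral norm. Hence
\begin{equation}\label{eq:information}
\text{all eigenvalues of $I_n(\theta)$ are at least }1/(2p\kappa^2),
\end{equation}
and consequently $|I_n(\theta)^{-1}-I_n(\theta^*)^{-1}|\leq(s\kappa)^C|\Delta|$.

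On $\Ecal$, summation by parts gives $|n^{-1}\sum_if(t_i)\varepsilon_i|\leq(\|f\|_\infty+\|f'\|_\infty)w_n$ for every continuously differentiable matrix function $f$. Put $U(\theta)=n^{-1}\sum_iJ(t_i;\theta)^\top\varepsilon_i$. By Lemma~\ref{lem:smooth}(ii), we get simultaneously for all $\theta\in\Theta$
\[
|U(\theta^*)|\leq Csw_n,\qquad|U(\theta)-U(\theta^*)|\leq Csw_n|\Delta|.
\]
Substituting $Y_i-m(t_i;\theta)=\varepsilon_i-J(t_i;\theta)\Delta+O(|\Delta|^2)$ into the step now yields
\[
|\Delta^+-V_n|\leq(s\kappa)^C(|\Delta|^2+w_n|\Delta|)+1/n,\qquad|V_n|\leq(s\kappa)^Cw_n.
\]
The term $1/n$ covers the numerical errors, which are at most $(s\kappa)^Cn^{-3}$ because $|Y_i|\leq n$ on $\Ecal$. The first step thus gives $|\Delta|\leq(s\kappa)^Cn^{-2/5}$, and the second gives $|\Delta|\leq(s\kappa)^Cw_n$. The third gives $|\Delta^+-V_n|\leq(s\kappa)^Cw_n^2\leq n^{-3/4}$.
\end{proof}

We turn to Theorem~\ref{th:lower}. The plan is to encode a Boolean formula in a well-conditioned system of bilinear equations, and then to make the residuals of these equations the measured states of an ODE system.

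Let $k,K,b$ be positive integers, and put
\[
G=kK,\qquad q=8^b,\qquad P=Gq,\qquad Q=200P^2.
\]
A \emph{group} is a pair $\gamma=(h,j)$ with $1\leq h\leq k$ and $0\leq j<K$; it will correspond to coefficient $j$ of hidden state $h$. A \emph{label} is a vector $v\in\{0,1\}^{3b}$. We attach to the $q$ labels the distinct numbers $\alpha_v\in\{1/(2q),2/(2q),\dots,1/2\}$. A \emph{selection} is a vector $\mu=(\mu_{\gamma v})\in\R^P$ that has, in each group, one coordinate equal to $1/2$ and the others equal to $0$.

Take a 3-CNF formula with at most $Gb$ clauses and exactly one satisfying assignment. By repeating clauses and literals, we give every group exactly $b$ clauses with three literals each. A label then proposes a value for the variable at each of the $3b$ positions of a group. Define a matrix $A^\circ$ by letting the rows of $A^\circ\mu$ be the following linear forms.
\begin{itemize}
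\item For each group $\gamma$, take $\frac12\sum_v\mu_{\gamma v}$, where the sum is over the labels that falsify a clause of $\gamma$.
\item For each position $(\gamma,i)$, take $\frac12\sum_vv_i\mu_{\gamma v}-\frac12\sum_vv_{i'}\mu_{\gamma'v}$, where $(\gamma',i')$ is the first position that holds the same variable.
\end{itemize}
These are $G(1+3b)\leq P$ rows. We add zero rows to obtain $A^\circ\in\{0,\pm\frac12\}^{P\times P}$. On a selection, each form takes the value $0$ or $\pm\frac14$, and all forms vanish exactly when the chosen labels describe a satisfying assignment. So one selection $\mu^\circ$ satisfies $A^\circ\mu^\circ=0$, and
\begin{equation}\label{eq:gap}
|A^\circ\mu|\geq1/4\qquad\text{for every selection }\mu\neq\mu^\circ.
\end{equation}

The parameter vector is $\theta=(a,\mu,\nu,\omega,A)$. Here $a=(a_\gamma)=(a_{hj})\in\R^G$ and $\mu,\omega\in\R^P$. The block $\nu$ has a coordinate $\nu_{\gamma vl}$ for each $\gamma=(h,j)$, each $v$, and each $l\in\{0,\dots,K-1\}\setminus\{j\}$. The block $A$ lists the entries of a $P\times P$ matrix. Define $\Psi:\R^p\to\R^p$ to have the coordinates
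\begin{align*}
\Psi_\gamma&=\textstyle\sum_v\mu_{\gamma v}-\frac12,&
\Psi_{\gamma vj}&=\mu_{\gamma v}(a_\gamma-\alpha_v),\\
\Psi_i&=(A\mu)_i-\omega_i/8\quad(1\leq i\leq P),&
\Psi_{\gamma vl}&=\mu_{\gamma v}a_{hl}-\nu_{\gamma vl}\quad(l\neq j),
\end{align*}
where $\gamma=(h,j)$, together with the entries of $A-A^\circ$. It vanishes at the point $\theta^\circ$ with $\mu=\mu^\circ$, $A=A^\circ$, $\omega=0$, $a_\gamma=\alpha_v$ for the label $v$ that $\mu^\circ$ selects in $\gamma$, and $\nu_{\gamma vl}=\mu_{\gamma v}a_{hl}$. Note that $|\theta^\circ|\leq1/2$.

\begin{lemma}\label{lem:psi}\leavevmode
\begin{itemize}
\item[(i)] If $\theta,\theta'\in\Theta$ and $|\Psi(\theta)|,|\Psi(\theta')|\leq2/Q$, then $|\theta-\theta'|\leq Q|\Psi(\theta)-\Psi(\theta')|$.
\item[(ii)] The set $\Ocal=\{\theta\in\Theta:|\Psi(\theta)|<1/(8Q)\}$ is open, and $|\theta-\theta^\circ|<1/8$ on it. Moreover, $\Psi$ is a diffeomorphism of $\Ocal$ onto the cube $\{\psi:|\psi|<1/(8Q)\}$.
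\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\epsilon=2/Q=1/(100P^2)$. We first show that $\theta$ singles out the labels of $\mu^\circ$. In each group, $\sum_v\mu_{\gamma v}\geq1/4$, so some label $v_\gamma$ has $\mu_{\gamma v_\gamma}\geq1/(4q)$. The bounds on $\Psi_{\gamma vj}$ and the spacing of the $\alpha_v$ then give, for all $w\neq v_\gamma$,
\begin{equation}\label{eq:onehot}
|a_\gamma-\alpha_{v_\gamma}|\leq4q\epsilon\leq\frac1{4q},\qquad
|a_\gamma-\alpha_w|\geq\frac1{4q},\qquad|\mu_{\gamma w}|\leq4q\epsilon.
\end{equation}
The bound on $\Psi_\gamma$ gives $|\mu_{\gamma v_\gamma}-1/2|\leq5q^2\epsilon$, and in particular $\mu_{\gamma v_\gamma}\geq1/4$. Let $\bar\mu$ be the selection with labels $v_\gamma$. Then $\sum_{\gamma,v}|\mu_{\gamma v}-\bar\mu_{\gamma v}|\leq9P^2\epsilon$, and so
\[
|A^\circ\bar\mu|\leq|A\mu|+|A(\bar\mu-\mu)|+|(A^\circ-A)\bar\mu|
\leq(\tfrac18+\epsilon)+9P^2\epsilon+G\epsilon<\tfrac14.
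\]
By \eqref{eq:gap}, $\bar\mu=\mu^\circ$. The same argument applies to $\theta'$, so both points have the same labels $v_\gamma$.

Put $\eta=|\Psi(\theta)-\Psi(\theta')|$. Fix a group, drop the index $\gamma$, and write $v=v_\gamma$. For every label $w$,
\begin{equation}\label{eq:twopoint}
|(\mu_w-\mu_w')(a-\alpha_w)+\mu_w'(a-a')|\leq\eta.
\end{equation}
For $w\neq v$, this and \eqref{eq:onehot} give $|\mu_w-\mu'_w|\leq4q(\eta+4q\epsilon|a-a'|)$. We also have $|\sum_w(\mu_w-\mu_w')|\leq\eta$. Hence $\Sigma=\sum_w|\mu_w-\mu_w'|$ satisfies
\[
\Sigma\leq9q^2\eta+32q^3\epsilon|a-a'|.
\]
For $w=v$, \eqref{eq:twopoint} gives $|a-a'|\leq4\eta+16q\epsilon\Sigma$. Since $q^2\epsilon\leq1/100$ and $q\geq8$, the last two inequalities imply
\[
\Sigma\leq10q^2\eta,\qquad|a-a'|\leq3q\eta.
\]
This holds in every group. The remaining coordinates of $\Psi$ now show that the entries of $A-A'$, $\nu-\nu'$ and $\omega-\omega'$ are bounded in absolute value by
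\[
\eta,\qquad(1+10q^2+3q)\eta,\qquad8(1+10Gq^2+P)\eta,
\]
respectively. All these bounds are at most $Q\eta$.

(ii) Taking $\theta'=\theta^\circ$ in (i) gives $|\theta-\theta^\circ|<1/8$ on $\Ocal$. Thus $\Ocal$ avoids the boundary of $\Theta$ and is open in $\R^p$. By (i), $\Psi$ is injective on $\Ocal$ and has an invertible derivative there, so $\Psi(\Ocal)$ is open. It is also the intersection of the cube with the compact set $\Psi(\Theta)$, so it is relatively closed in the cube. It contains $0$, and therefore it is the whole cube.
\end{proof}

\begin{lemma}\label{lem:systems}
There is an absolute constant $C_3$ for which the following holds. Put $\Lambda=(C_3K)^K$ if $\ell=1$ and $\Lambda=C_3^K$ if $\ell\geq2$, and let $\kappa_0=2QP\Lambda$. In time polynomial in $P$ one can construct two systems that satisfy Assumption~\ref{ass} and have $k$ hidden states and size $O(P^4)$, with these properties.
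\begin{itemize}
\item[(i)] System I does not depend on the formula. Every point of $\Ocal$ is $\kappa_0$-regular for it. Its measured states are polynomials in $t$, whose coefficients are affine functions of $\Psi(\theta)$ that can be computed from $A^\circ$ in polynomial time.
\item[(ii)] System II has the parameters $(a,\mu,\nu,\omega)$, with $A$ fixed at $A^\circ$. It is globally $\kappa_0$-identifiable. Its measured states at $\theta^\circ$ are polynomials in $t$ that can be computed from $A^\circ$ in polynomial time.
\end{itemize}
\end{lemma}

\begin{proof}
(i) All states start at $0$ unless we say otherwise. Let $\tau_0$ denote the constant $1$, and for $1\leq l<K$ let
\[
\tau_l'=\tau_{l-1}\quad(\ell=1),\qquad
\tau_l'=\tau_{l_1}\tau_{l_2}\quad(\ell\geq2),
\]
where $l_1=\lfloor(l-1)/2\rfloor$ and $l_2=\lceil(l-1)/2\rceil$. Then $\tau_l=\beta_lt^l$ with $0<\beta_l\leq1$. If $\ell=1$, then $\beta_l=1/l!\geq K^{-K}$. If $\ell\geq2$, then $\beta_l=\beta_{l_1}\beta_{l_2}/l$. Since $(l_1+1)(l_2+1)\geq l(l+2)/4$, induction gives $\beta_l\geq(l+1)4^{-l}$ in this case.

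The other equations of System I are, with $0\leq l<K$ and $\gamma=(h,j)$,
\begin{align*}
\phi_l'&=\tau_l/K,\qquad u_h'=\textstyle\frac1K\sum_la_{hl}\tau_l,\\
S_{i,\gamma v}'&=0,\qquad S_{i,\gamma v}(0)=A_{i,\gamma v},\\
R_\gamma'&=\textstyle\frac1P\big(\sum_v\mu_{\gamma v}-\frac12\big),\qquad
R_i'=\frac1P\big(\sum_{\gamma,v}\mu_{\gamma v}S_{i,\gamma v}-\omega_i/8\big),\\
R_{\gamma v}'&=\textstyle\frac1K\big(\mu_{\gamma v}(u_h-\alpha_v\phi_j)-\sum_{l\neq j}\nu_{\gamma vl}\phi_l\big).
\end{align*}
Only $u_1,\dots,u_k$ are hidden. The system has the form \eqref{eq:model}, and all its equations other than those for the $\tau_l$ have degree at most one in the states. The coefficient sums in its rows are at most $2$. The states $\tau,\phi,u,S$ are bounded by $1$, and hence the states $R$ are bounded by $2$. So Assumption~\ref{ass} holds.

Since $u_h=\sum_la_{hl}\phi_l$, integration gives
\begin{equation}\label{eq:outputs}
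R_\gamma=\frac{\Psi_\gamma}Pt,\qquad R_i=\frac{\Psi_i}Pt,\qquad
R_{\gamma v}=\sum_{l=0}^{K-1}\frac{\beta_l\,\Psi_{\gamma vl}}{K^2(l+1)(l+2)}\,t^{l+2}.
\end{equation}
Together with $S=A^\circ+(A-A^\circ)$, this proves the last assertion of (i). It also shows that each coordinate of $\Psi(\theta)-\Psi(\theta')$ is a known multiple of a coefficient of the polynomial $m(\cdot;\theta)-m(\cdot;\theta')$. Lemma~\ref{lem:cited}(ii) and the lower bounds on $\beta_l$ give, for a suitable $C_3$,
\begin{equation}\label{eq:readoff}
|\Psi(\theta)-\Psi(\theta')|\leq P\Lambda\,\|m(\cdot;\theta)-m(\cdot;\theta')\|_2.
\end{equation}
Now let $\theta^*\in\Ocal$ and $\theta\in\Theta$. If $|\Psi(\theta)|\leq2/Q$, then Lemma~\ref{lem:psi}(i) applies. Otherwise $|\Psi(\theta)-\Psi(\theta^*)|>1/Q$, while $|\theta-\theta^*|\leq2$. In both cases $|\theta-\theta^*|\leq2Q|\Psi(\theta)-\Psi(\theta^*)|$. As $|\theta^*|<5/8$, \eqref{eq:readoff} shows that $\theta^*$ is $\kappa_0$-regular.

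(ii) Fix $A=A^\circ$. For every state $R$ in \eqref{eq:outputs} and every remaining parameter $\theta_\iota$, add a measured state $W$ with
\[
W'=\theta_\iota R,\qquad W(0)=0.
\]
These states will reveal $\theta$ wherever $\Psi(\theta)\neq0$, but at $\theta^\circ$ they vanish, as do all the states $R$. This proves the last assertion of (ii). Assumption~\ref{ass} still holds. Each of the two systems has $O(P^3)$ terms of $O(\log P)$ bits, which gives the bound on the size.

Abbreviate $\Psi=\Psi(\theta)$ and $\Psi'=\Psi(\theta')$. The coefficients of the new states are known multiples of the coordinates of the vectors $\theta_\iota\Psi$. After enlarging $C_3$, the argument for \eqref{eq:readoff} gives
\[
\eta:=\max\big\{|\Psi-\Psi'|,\ \max_\iota|\theta_\iota\Psi-\theta_\iota'\Psi'|\big\}\leq P\Lambda\,\|m(\cdot;\theta)-m(\cdot;\theta')\|_2.
\]
If $|\Psi|,|\Psi'|\leq2/Q$, then $|\theta-\theta'|\leq Q\eta$ by Lemma~\ref{lem:psi}(i). Otherwise we may assume $|\Psi|>2/Q$. The identity
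\[
(\theta_\iota-\theta_\iota')\Psi=(\theta_\iota\Psi-\theta_\iota'\Psi')-\theta_\iota'(\Psi-\Psi')
\]
then gives $|\theta-\theta'|\leq2\eta/|\Psi|\leq Q\eta$. So System II is globally $\kappa_0$-identifiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We drop the index $N$ and put $\lambda=\min(s,\kappa)$. Admissibility gives $k\leq\kappa$ and $\Gamma\geq N$, so $\kappa$, $H(\kappa)$ and $\lambda$ all tend to infinity. Choose an integer $K$ between $c_1H(\kappa)/2$ and $c_1H(\kappa)$, where the absolute constant $c_1\leq1$ is so small that $\Lambda\leq\kappa^{1/2}$. For $\ell=1$ this is possible because $\log K\leq\log\log\kappa$. Let $b=\lfloor(\log\lambda)/60\rfloor$. Then
\[
q\leq\lambda^{1/20},\qquad G\leq k\log\kappa\leq\lambda^{1/20},\qquad P\leq\lambda^{1/10}.
\]
For large $N$, the systems of Lemma~\ref{lem:systems} thus have size at most $s$, and $\kappa_0\leq400\kappa^{4/5}\leq\kappa$. They accommodate $Gb\geq c_2\Gamma$ clauses, where $c_2=c_1/240$.

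Given a uniquely satisfiable 3-CNF formula with a large number $n_c$ of clauses, take $N=\lceil n_c/c_2\rceil$. Then $Gb\geq n_c$, and we can form $A^\circ$.

(a) Suppose that an algorithm as in (a) exists. Run it on System II with true parameter $\theta^\circ$, which is $\kappa$-regular. By Lemma~\ref{lem:systems}(ii), we can answer its queries without knowing $\theta^\circ$. With probability at least $1/2$, its output is within $1/8$ of $\theta^\circ$.

(b) The explicit system is System I. Suppose that an algorithm as in (b) exists. Draw $\psi$ uniformly from the cube $\{|\psi|<1/(8Q)\}$, generating its digits only as they are needed. By Lemma~\ref{lem:psi}(ii), there is a unique $\theta^*\in\Ocal$ with $\Psi(\theta^*)=\psi$, and its law is absolutely continuous. By Lemma~\ref{lem:systems}(i), $\theta^*$ is $\kappa$-regular, and we can answer all queries from $\psi$ and $A^\circ$ alone. With probability at least $1/2$, the output is within $1/8$ of $\theta^*$, and hence at distance less than $1/4$ from $\theta^\circ$.

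In either case, rounding the $\mu$-coordinates of the output to $\{0,1/2\}$ recovers $\mu^\circ$, and with it the satisfying assignment. The whole procedure takes time polynomial in $N$, $\lambda$ and $2^{c\Gamma}$, with a degree that does not depend on $c$ in the last two arguments. We have $\Gamma\leq2N=O(n_c)$ and $\log\lambda=\Gamma/(kH(\kappa))=o(n_c)$. The time is therefore $2^{O(cn_c)+o(n_c)}$, with an absolute implied constant. For small $c$ this contradicts Lemma~\ref{lem:unique}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For integers $i\geq256$, take $\kappa=2^i$, $s=i^{20}$ and $\log n=i\lceil\sqrt{\log i}\,\rceil$. Then $s\leq(\log n)^{20}$ and $s\leq\kappa=n^{o(1)}$. Theorem~\ref{th:upper} applies for large $i$. By \eqref{eq:information}, each coordinate of $V_n$ has variance at most $2\sigma^2p\kappa^2/n$, which gives the first assertion.

Here $\Gamma=20i\log i$. Assigning to $N$ the least $i\geq256$ with $20i\lfloor\log i\rfloor\geq N$ yields an admissible sequence, along which $\log n=o(\Gamma)$. Suppose that some polynomial-time estimator has error at most $1/8$ with probability at least $2/3$, throughout the class and for all large $i$. With exact data, the rounded observations can be simulated in time polynomial in $n$, up to total variation distance $1/10$. This gives an algorithm with exact data that succeeds in time $2^{o(\Gamma)}$, contrary to Theorem~\ref{th:lower}(a).
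\end{proof}

\section{Appendix A}

In the first two lemmas the system satisfies Assumption~\ref{ass}. What matters is that the constants do not depend on $d$ or $p$.

\begin{lemma}\label{lem:smooth}\leavevmode
\begin{itemize}
\item[(i)] On $\{|x|\leq R\}\times\Theta$, the maps $F$, $g$ and $\partial F/\partial x$ are bounded and Lipschitz, with constants that depend only on $\ell$, $L$ and $R$.
\item[(ii)] The functions $m$ and $J$ and their first time derivatives are bounded by $C$ and are $C$-Lipschitz in $\theta\in\Theta$, uniformly in $t$.
\item[(iii)] If $n\geq\max(s,C)$ and the coordinates of $\theta\in\Theta$ are multiples of $n^{-4}$, then all $m(t_i;\theta)$ and $J(t_i;\theta)$ can be computed to within $n^{-4}$ in time $n^C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider a monomial of degree at most $\ell$ on $\{|x|\leq R\}$. Its absolute value, and the sums of the absolute values of its first and of its second partial derivatives, are each at most $\ell^2\max(1,R)^\ell$. Now use Assumption~\ref{ass}~b) and $|\theta|\leq1$.

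(ii) The matrix $X=\partial x/\partial\theta$ solves
\[
X'=\frac{\partial F}{\partial x}(x;\theta)X+g(x),\qquad X(0)=E.
\]
By (i) and Gronwall's inequality, $|X|\leq C$, so $x$ is $C$-Lipschitz in $\theta$. Subtracting the equations for two parameter values and applying Gronwall's inequality again shows that $X$ is $C$-Lipschitz in $\theta$. The differential equations then give the same statements for $x'$ and $X'$.

(iii) Apply Euler's method to $(x,X)$ with step $n^{-6}$, and round all entries to multiples of $n^{-13}$ after each step. By (i) and (ii), the local error is at most $Cn^{-12}+pn^{-13}$. By the discrete Gronwall inequality, the global error is at most $Cn^{-6}\leq n^{-4}$.
\end{proof}

\begin{lemma}\label{lem:sieve}
There are rational constants $\rho>1$ and $R_0$, depending only on $\ell$ and $L$, such that the sieve \eqref{eq:sieve} has the following properties.
\begin{itemize}
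\item[(i)] $\|u_z\|_\infty+\|u_z'\|_\infty\leq C$ for all $K$ and all $z\in\Zcal_K$.
\item[(ii)] For every constant $C'$ there is $C''$ such that, if $K\geq C''H(\kappa)$ and $\theta\in\Theta$, then some $z\in\Zcal_K$ satisfies $\|u_z-u(\cdot;\theta)\|_\infty\leq\kappa^{-C'}$.
\end{itemize}
\end{lemma}

\begin{proof}
For complex $x$ with $|x|\leq L+1$ we have $|F(x;\theta)|\leq L(L+1)^\ell$. By Cauchy's existence theorem, $x(\cdot;\theta)$ extends analytically to all points at distance less than $1/(L(L+1)^\ell)$ from $[0,1]$, and it is bounded by $L+1$ there. For some rational $\rho>1$, this region contains the ellipse with foci $0,1$ whose semiaxes add up to $\rho/2$. A function that is analytic and bounded by $B$ inside such an ellipse has Chebyshev coefficients of absolute value at most $2B\rho^{-l}$ \cite[Theorem~8.1]{T}. Put $R_0=4(L+1)^2\rho/(\rho-1)$. The first $K$ Chebyshev coefficients of the hidden states then form a point of $\Zcal_K$, and the truncation error is at most $C\rho^{-K}$. This proves (ii) for $\ell\geq2$.

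If $\ell=1$, the solution is entire and $|x(t;\theta)|\leq(L+1)e^{L|t|}$. Use the same coefficient bound on the ellipse with $K\geq2$ in place of $\rho$, on which $|t|\leq K$. The truncation error is then at most $4(L+1)(e^L/K)^K$. This is at most $\kappa^{-C'}$ once $K\geq C''\log\kappa/\log\log\kappa$.

For (i), note that $|z_{hl}|\leq R_0^{1/2}\rho^{-l/2}$ on $\Zcal_K$, while $|T_l|\leq1$ and $|T_l'|\leq l^2$ on $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:cited}\leavevmode
\begin{itemize}
\item[(i)] Consider $n_1$ polynomial inequalities, strict or not, of degree at most $n_2\geq2$ in $n_3$ real unknowns, with integer coefficients of at most $n_4$ bits. Whether they have a common solution can be decided in time $n_4^2(n_1n_2)^{O(n_3)}$.
\item[(ii)] Every coefficient of a real polynomial $f$ of degree at most $j$ has absolute value at most $2\cdot16^j\|f\|_2$.
\end{itemize}
\end{lemma}

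\begin{proof}
Part (i) follows from \cite[Theorem~1.1]{R}. For (ii), expand $f$ in the orthonormal Legendre polynomials of $[0,1]$. The one of degree $i$ has coefficients of absolute value $\sqrt{2i+1}\binom il\binom{i+l}l\leq16^i$, and it enters the expansion with a weight of absolute value at most $\|f\|_2$.
\end{proof}

\begin{lemma}\label{lem:unique}
Assume rETH. There is $c_0>0$ such that no randomized algorithm finds, with probability at least $1/2$ and in time $O(2^{c_0n_c})$, the satisfying assignment of every uniquely satisfiable 3-CNF formula with $n_c$ clauses.
\end{lemma}

\begin{proof}
By \cite{CIKP}, rETH implies that there is $\epsilon>0$ with the following property: no randomized algorithm decides in time $O(2^{3\epsilon n_v})$ whether a 3-CNF formula with $n_v$ variables and at most one satisfying assignment is satisfiable. The sparsification lemma \cite{IPZ} rewrites such a formula, in time $2^{\epsilon n_v}n_v^{O(1)}$, as a disjunction of at most $2^{\epsilon n_v}$ 3-CNF formulas in the same variables, each with at most $C_\epsilon n_v$ clauses. If the original formula is satisfiable, one of these is uniquely satisfiable.

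Suppose that an algorithm as in the lemma exists for $c_0=\epsilon/C_\epsilon$. Run it twice on each of the formulas, stopping it at its time bound, and check the outputs. This decides satisfiability with probability at least $3/4$ in time $2^{2\epsilon n_v}n_v^{O(1)}$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{Proc. 44th ACM Symposium on Theory of Computing}, 2012.

\bibitem{BLMY} A.~Bakshi, A.~Liu, A.~Moitra and M.~Yau. A new approach to learning linear dynamical systems. arXiv:2301.09519, 2023.

\bibitem{BDO} O.~Bassik, A.~Demin and A.~Ovchinnikov. Practical algebraic parameter estimation for noisy data via Gaussian process regression. arXiv:2609.30451, 2026.

\bibitem{CIKP} C.~Calabro, R.~Impagliazzo, V.~Kabanets and R.~Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J. Comput. System Sci.}, 74:386--393, 2008.

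\bibitem{CHKX} J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. System Sci.}, 72:1346--1367, 2006.

\bibitem{CEW} T.~S. Cubitt, J.~Eisert and M.~M. Wolf. Extracting dynamical equations from experimental data is NP hard. \emph{Phys. Rev. Lett.}, 108:120503, 2012.

\bibitem{D} I.~Dattner. A model-based initial guess for estimating parameters in systems of ordinary differential equations. \emph{Biometrics}, 71:1176--1184, 2015.

\bibitem{DG} I.~Dattner and S.~Gugushvili. Application of one-step method to parameter estimation in ODE models. \emph{Stat. Neerl.}, 72:126--156, 2018.

\bibitem{DK} I.~Dattner and C.~A.~J. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. \emph{Electron. J. Stat.}, 9:1939--1973, 2015.

\bibitem{GP} G.~H. Golub and V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10:413--432, 1973.

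\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{QZ} X.~Qi and H.~Zhao. Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. \emph{Ann. Statist.}, 38:435--481, 2010.

\bibitem{RHCC} J.~O. Ramsay, G.~Hooker, D.~Campbell and J.~Cao. Parameter estimation for differential equations: a generalized smoothing approach. \emph{J. R. Stat. Soc. Ser. B}, 69:741--796, 2007.

\bibitem{RSW} I.~Razenshteyn, Z.~Song and D.~P. Woodruff. Weighted low rank approximations with provable guarantees. In \emph{Proc. 48th ACM Symposium on Theory of Computing}, 2016.

\bibitem{R} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals. Part I. \emph{J. Symbolic Comput.}, 13:255--299, 1992.

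\bibitem{SB} A.~B. Singer and P.~I. Barton. Global optimization with nonlinear ordinary differential equations. \emph{J. Global Optim.}, 34:159--190, 2006.

\bibitem{T} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem{TG} I.~Yu. Tyukin and A.~N. Gorban. Explicit reduced-order integral formulations of state and parameter estimation problems for a class of nonlinear systems. arXiv:1304.1648, 2013.

\bibitem{VD} I.~Vuja\v{c}i\'c and I.~Dattner. Consistency of direct integral estimator for partially observed systems of ordinary differential equations linear in the parameters. arXiv preprint, 2016.

\bibitem{XMW} H.~Xue, H.~Miao and H.~Wu. Sieve estimation of constant and time-varying coefficients in nonlinear ordinary differential equation models by considering both numerical error and measurement error. \emph{Ann. Statist.}, 38:2351--2387, 2010.

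\end{thebibliography}

\end{document}
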